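# On the global accessibility of Steffensen's and Newton's methods for complex polynomials

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $F$ be a complex polynomial of degree $d\ge2$ with its zeros in the closed unit disc, multiplied by a constant so that $|F|\le 1/(20d)$ on the disc of radius $2$. We give a set of $O(d\log^2d)$ starting points, depending only on $d$, such that Steffensen's method approximates each zero within $\varepsilon$, from one of these points, in $O(d\log^2d\,(\log^2d+\log(1/\varepsilon)))$ steps of exact arithmetic. No derivative, predictor or separation of the zeros is needed. The same is true of Newton's method. For the latter, $d$ suitable sequences reach all the zeros in a total of $O(d^2(\log^2d+\log(1/\varepsilon)))$ steps, which improves the worst-case bound $O(d^4\log^2d+d^3\log^2d\,\log(1/\varepsilon))$. For these starting points and $\varepsilon\le1/(2d)$, both of our bounds are optimal up to powers of $\log d$.

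*MSC:* 65H04, 65H05, 37F10

*Keywords:* Steffensen's method; Newton's method; Accessibility; Attraction basin; Global convergence; A priori error estimates

## 1. Introduction

This paper deals with the approximation of all the solutions of the equation $F(z)=0$, where $F$ is a complex polynomial of degree $d\ge2$. Two classical iterations of order two are available: Newton's method,

$$z_{n+1}=z_n-\frac{F(z_n)}{F'(z_n)},\qquad n\ge0, \tag{1}$$

and Steffensen's method,

$$z_{n+1}=z_n-\frac{F(z_n)^2}{F(z_n+F(z_n))-F(z_n)},\qquad n\ge0, \tag{2}$$

which uses two values of $F$ per step and no derivative. We agree that a sequence that lands on a zero stays there.

The main objection to (2) concerns its accessibility, that is, the set of starting points from which it converges. Ezquerro, Hernández, Romero and Velasco [1] show with $z^3-1$ how much smaller its attraction basins can be than those of (1). Their aim is to use Steffensen's method from the starting points that serve for Newton's method. To this end they first take a number $N_0$ of modified Newton steps, which they estimate a priori. Their analysis is set in Banach spaces, but it uses one derivative, and the starting point must already satisfy Kantorovich's condition.

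The dynamics of (2) is studied in [2]. The influence of scaling on its semilocal convergence is analysed in [3], and modified increments are tested in [4]. We know of no result that says where to start (2) in order to find every zero, or how many steps are then needed.

For Newton's method, both questions have been studied when the zeros lie in the unit disc. Hubbard, Schleicher and Sutherland [5] construct a set of $O(d\log^2d)$ points, depending only on $d$, that meets the basin of every zero. Schleicher [6] proves that a set of this kind contains $d$ points whose sequences reach all the zeros within $\varepsilon$ after a total of

$$O\big(d^4\log^2d+d^3\log^2d\,\log(1/\varepsilon)\big)$$

steps. This is the best worst-case bound known to us. For well-separated zeros, the power $d^4$ is lowered there to $d^3$. Bilarev, Aspenberg and Schleicher [7] obtain $O(d^2\log^4d+d\log\log(1/\varepsilon))$ with high probability when the zeros are independent and uniformly distributed.

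We prove that an essentially quadratic total holds for every polynomial, and that it does not require derivatives. We work under the following conditions:

**(C1)** The zeros $\xi_1,\dots,\xi_d$ of $F$, listed with multiplicity, satisfy $|\xi_j|\le1$, and $d\ge2$.

**(C2)** $|F(z)|\le \dfrac1{20d}$ for $|z|\le2$.

Condition (C2) only fixes a constant factor. It has no effect on (1), and it can be enforced with one evaluation of the polynomial (Section 5). The starting points are

$$\mathcal G_d=\Big\{\Big(2-\frac{l}{dq}\Big)\exp\frac{2\pi i\,l'}{13dq}\ ;\ \ l=0,\dots,q,\ \ l'=1,\dots,13dq\Big\},\qquad q=\lceil16\log d\rceil. \tag{3}$$

Our main result is Theorem 8. Under (C1)–(C2), for either method and for each zero, some point of $\mathcal G_d$ gives an error at most $\varepsilon$ after

$$O\big(d\log^2d\,(\log^2d+\log(1/\varepsilon))\big)$$

steps. For Newton's method, the sum over the $d$ zeros is $O(d^2(\log^2d+\log(1/\varepsilon)))$. Since the first bound holds zero by zero, one can iterate from all of $\mathcal G_d$ for a number of steps fixed in advance, without knowing which points succeed.

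Several ideas are borrowed. The Blaschke model of an immediate basin and the form of the grid come from [5]. Following a sequence with bounded hyperbolic steps, charging its steps to area, and isolating clusters of zeros come from [6]. Measuring progress by $|F|$ is classical for damped Newton methods [8].

The new step is to combine area with residual. An undamped step may increase $|F|$ enormously, so we follow the minimum of $\log|F|$ over an arc joining two consecutive iterates. This minimum falls by a fixed amount at each step, up to an error controlled by arc length in the metric $(\sum_j|z-\xi_j|^{-2})^{1/2}|dz|$. The area available in this metric is only $d$ times a logarithm.

All results concern one complex variable and exact arithmetic. The constants are large and have not been optimized. Our optimality statements refer to (1) and (2) started as above, and not to root-finding in general, for which see [9].

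In Section 2, we compare the corrections of the two methods. In Section 3, we find a suitable point of $\mathcal G_d$ in the basin of each zero. In Section 4, we estimate the number of steps and examine the sharpness of the estimate. Section 5 contains an application to the derivative-free computation of all the zeros.

We write $Z$ for the set of zeros of $F$ and $B(c,r)$ for the open disc with centre $c$ and radius $r$. The letter $C$ denotes absolute constants, not always the same.

## 2. Steffensen's correction versus Newton's correction

Suppose that (C1)–(C2) hold. For $z\notin Z$, put

$$a_j=\frac1{z-\xi_j},\qquad A=\sum_{j=1}^da_j=\frac{F'}{F},\qquad \sigma=\Big(\sum_{j=1}^d|a_j|^2\Big)^{1/2},\qquad s=\sum_{j=1}^d|a_j|,$$

so that $\max\{|A|,\sigma\}\le s$. Both methods have the form $z_{n+1}=T(z_n)$ with

$$T(z)=z-\frac1{\Lambda(z)},\qquad \Lambda=A\ \text{ for (1)},\qquad \Lambda=\frac1F\Big(\prod_{j=1}^d(1+Fa_j)-1\Big)\ \text{ for (2)}. \tag{4}$$

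From now on, $T$ denotes either of these rational maps. The set $E=\{z;\ |F(z)|\le1/(20d)\}$ contains $\overline{B(0,2)}$.

### 2.1. Decrease of the residual

**Lemma 1.** *On $E\setminus Z$ we have $|F|s\le\frac1{20}$ and $|\Lambda-A|\le\frac1{16}\max\{|A|,\sigma\}$.*

**Proof.** If $|z|\ge2$, then $s\le d$, and the first inequality follows. The function $|F|s=\sum_j|F(z)/(z-\xi_j)|$ is a sum of moduli of polynomials. It is therefore subharmonic, and the inequality extends to $|z|<2$.

The second inequality needs a proof only for (2). Let $y=|F|\max\{|A|,\sigma\}\le\frac1{20}$ and $v=\sum_j\log(1+Fa_j)$. Since $|Fa_j|\le\frac1{20}$, we have $|v-FA|\le0.6|F|^2\sigma^2\le0.6y^2$. Hence $|v|\le1.03y$ and $|e^v-1-v|\le0.6y^2$. Thus

$$|F|\,|\Lambda-A|=|e^v-1-FA|\le1.2y^2\le y/16.\qquad\square$$

We call a point $z\notin Z$ *regular* if $|A(z)|\ge\sigma(z)$. At a regular point of $E$ the residual decreases. At a point that is not regular, the step is long in the metric $\sigma|dz|$.

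**Lemma 2.**

(i) *Every $z$ with $|z|\ge\sqrt2$ is regular.*

(ii) *If $z\in E$ is regular, then $|F(T(z))|\le e^{-1/3}|F(z)|$.*

(iii) *If $z\notin Z$ is not regular and $T(z)\neq\infty$, then $\int_\gamma\sigma\,|d\zeta|>\frac13$ for every rectifiable path $\gamma$ from $z$ to $T(z)$.*

**Proof.** (i) Each $z-\xi_j$ makes an angle at most $\pi/4$ with $z$. Hence $\operatorname{Re}(a_i\overline{a_j})\ge0$ for all $i,j$, and $|A|^2\ge\sigma^2$.

(ii) By Lemma 1, $|\Lambda|\ge\frac{15}{16}|A|\ge\frac{15}{16}\sigma$ and $|A/\Lambda-1|\le\frac1{15}$. Using $|1-w|\le\exp(-\operatorname{Re}w+|w|^2/2)$, we obtain

$$\frac{|F(T(z))|}{|F(z)|}=\prod_j\Big|1-\frac{a_j}\Lambda\Big|\le\exp\Big(-\operatorname{Re}\frac A\Lambda+\frac{\sigma^2}{2|\Lambda|^2}\Big)\le\exp\Big(-\frac{14}{15}+\frac{128}{225}\Big)<e^{-1/3}.$$

(iii) By (i), $z\in E$, so that $|\Lambda(z)|\le\frac{17}{16}\sigma(z)$. Moreover, $|\zeta-\xi_j|\le|z-\xi_j|(1+|\zeta-z|\sigma(z))$ for every $j$, whence $\sigma(\zeta)\ge\sigma(z)/(1+|\zeta-z|\sigma(z))$. Integration with respect to arc length gives

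$$\int_\gamma\sigma\,|d\zeta|\ge\log\big(1+\sigma(z)|T(z)-z|\big)\ge\log\frac{33}{17}>\frac13.\qquad\square$$

### 2.2. Trapping discs

We call a closed disc *trapping* if $T$ maps its boundary circle into the disc. Nothing is required of the interior points. For $|z-c|=r$, formula (4) shows that

$$|T(z)-c|\le r\iff\operatorname{Re}\big((z-c)\Lambda(z)\big)\ge\tfrac12. \tag{5}$$

Put $\rho_j=|\xi_j-c|$. If $\rho_j\le r/2$, then $(z-c)a_j$ has real part at least $\frac23$ and modulus at most $2$. In every case, $|(z-c)a_j|\le r/|r-\rho_j|$. Let $J$ be any set of indices $j$ with $\rho_j\le r/2$. Since $|\Lambda-A|\le s/16$ and $\frac23-\frac2{16}=\frac{13}{24}$, we get

$$\operatorname{Re}\big((z-c)\Lambda(z)\big)\ge\frac{13}{24}\,\#J-\frac{17}{16}\sum_{j\notin J}\frac r{|r-\rho_j|},\qquad z\in E\setminus Z,\ \ |z-c|=r. \tag{6}$$

Define

$$\theta=\frac1{2000\log(12d)},\qquad K=4d^{1/\theta},$$

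and note that $\log K\le C\log^2d$.

**Lemma 3.** *The disc $\overline{B(0,2)}$ is trapping. If $c\in Z$ and $0<\delta\le1/K$, then $\overline{B(c,r)}$ is trapping for some $r\in[\delta,K\delta]$.*

**Proof.** The first assertion follows from (5) and (6) with $J=\{1,\dots,d\}$.

For the second, let $\nu(t)=\#\{j;\ \rho_j\le t\}$. Choose $t\ge\delta$ that maximizes $\nu(t)t^{-\theta}$, and put $m=\nu(t)$. Since $1\le\nu\le d$,

$$t\le d^{1/\theta}\delta\qquad\text{and}\qquad\nu(x)\le m(x/t)^\theta\ \text{ for }x\ge t.$$

We look for $r$ in $[2t,4t]$. Every such $r$ satisfies $\delta\le r\le K\delta\le1$, so that the circle $|z-c|=r$ lies in $E$. We take $J=\{j;\ \rho_j\le t\}$.

Consider first the indices with $t<\rho_j\le8t$. Their number $p$ satisfies $p\le m(8^\theta-1)\le7\theta m$. If $p\geq1$, remove from $[2t,4t]$ the points at distance less than $t/(2p)$ from one of these $\rho_j$. The remaining set has measure at least $t$, and the integral over it of each $1/|r-\rho_j|$ is at most $2\log(12p)$. It therefore contains an $r$ with

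$$\sum_{t<\rho_j\le8t}\frac r{|r-\rho_j|}\le8p\log(12p)\le56\,\theta m\log(12d).$$

If $p=0$, take $r=2t$. In both cases the circle contains no zero. For the remaining indices,

$$\sum_{\rho_j>8t}\frac r{\rho_j-r}\le8\sum_{\rho_j>t}\frac t{\rho_j}=8t\int_t^\infty\frac{\nu(x)-m}{x^2}\,dx\le\frac{8\theta m}{1-\theta}\le16\,\theta m.$$

The sum in (6) is thus at most $62\,\theta m\log(12d)\le m/26$. Since $\frac{13}{24}-\frac{17}{16\cdot26}>\frac12$ and $m\ge1$, the disc is trapping by (5). $\square$

## 3. A common set of starting points

In this section we suppose, in addition to (C1)–(C2), that all the zeros are simple. This restriction is removed in Section 4.2.

### 3.1. The immediate basin of a zero

We can write $T(z)=z-F(z)/D(z)$, where $D=F'$ for (1) and

$$D=\sum_{l=1}^d\frac{F^{(l)}F^{\,l-1}}{l!}$$

for (2). In both cases $D$ is a polynomial that agrees with $F'$ on $Z$. Consequently, the finite fixed points of $T$ are exactly the zeros of $F$, and $T'$ vanishes at them. The only other fixed point is $\infty$. The degree of $T$ is $d$ for (1) and $d^2-d+1$ for (2).

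We use the following theorem of Shishikura [10]: *if a rational map of degree at least two has only one fixed point that is repelling or has multiplier $1$, then its Julia set is connected, so that all its Fatou components are simply connected.*

Fix $\xi\in Z$, and let $U\subset\mathbb C$ be the component of its attraction basin that contains $\xi$. By Shishikura's theorem, there is a conformal map $\varphi$ of $B(0,1)$ onto $U$ with $\varphi(0)=\xi$. Then $f=\varphi^{-1}\circ T\circ\varphi$ is a finite Blaschke product with $f(0)=f'(0)=0$. If $k$ denotes its degree, we have

$$3\le k+1\le d^2,\qquad|f(w)|\le|w|^2. \tag{7}$$

Let $\lambda(z)|dz|$ be the hyperbolic metric of $U$, of curvature $-1$, and let $\varrho$ be the corresponding distance. Put $\beta(z)=\operatorname{dist}(z,\partial U)$. The map $T$ does not expand this metric, and $1/(2\beta)\le\lambda\le2/\beta$; see [11, Chapter I].

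Comparing $U$ with $B(z,\beta(z))$, and integrating $\lambda(\zeta)\ge1/(2\beta(z)+2|\zeta-z|)$, we obtain

$$\tanh\frac{\varrho(z,z')}2\le\frac{|z-z'|}{\beta(z)}\le e^{2\varrho(z,z')}-1,\qquad z,z'\in U. \tag{8}$$

We need three consequences of (7) and (8):

$$|z'-b|\le e^{2\varrho(z,z')}|z-b|\qquad\text{for }b\in\mathbb C\setminus U, \tag{9}$$

$$\beta(z)\min\{\varrho(z,\xi),1\}\le3\operatorname{dist}(z,Z), \tag{10}$$

$$\varrho(T(z),\xi)\le\varrho(z,\xi)-\tfrac12\qquad\text{if }\varrho(z,\xi)\ge1. \tag{11}$$

For (9), use (8) and $\beta(z)\le|z-b|$. For (10), use (8), the inequality $\tanh(x/2)\ge\min\{x,1\}/3$, and the fact that the other zeros lie outside $U$. For (11), observe that (7) gives $\varrho(T(z),\xi)\le\log\cosh\varrho(z,\xi)$.

### 3.2. Accessibility of a zero from the set $\mathcal G_d$

**Theorem 4.** *Suppose that (C1)–(C2) hold and that the zeros of $F$ are simple. Let $\xi$, $U$ and $k$ be as above. Then there is $z_0\in\mathcal G_d\cap U$ such that*

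$$\varrho(z_0,T(z_0))\le\tau,\qquad\text{where }\ \tau=\log(9(k+1)).$$

**Proof.** The function $g(w)=f(w)/w$ is a Blaschke product of degree $k-1$ with $g(0)=0$. Let $\omega_1,\dots,\omega_{k-1}$ be the points of the unit circle where $g=1$. The Herglotz representation of $(1+g)/(1-g)$ gives

$$\frac{1-|g(w)|^2}{|1-g(w)|^2}=\sum_{i=1}^{k-1}\mu_i\frac{1-|w|^2}{|\omega_i-w|^2},\qquad\mu_i\ge0,\quad\sum_i\mu_i=1.$$

We may suppose that $\mu_1\ge1/(k-1)$. Let $w=x\omega_1$ with $0\le x<1$, and let $z=\varphi(w)$. Then

$$\sinh^2\frac{\varrho(z,T(z))}2=\frac{|w-f(w)|^2}{(1-x^2)(1-|f(w)|^2)}\le\frac{x^2\,|1-g(w)|^2}{(1-x^2)(1-|g(w)|^2)}\le\frac{(k-1)x^2}{(1+x)^2}\le\frac{k-1}4.$$

Since $e^y\le4\sinh^2(y/2)+2$, every point $z$ of the curve $\{\varphi(x\omega_1);\ 0\le x<1\}$ satisfies

$$\varrho(z,T(z))\le\log(k+1)\le2\log d. \tag{12}$$

This curve is unbounded. Otherwise it would accumulate at a finite point of $\partial U$, which would be fixed by $T$ because of (8) and (12). That is impossible, since the finite fixed points are attracting and $\partial U$ lies in the Julia set.

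The curve therefore contains a point $z$ with $|z|=2-\frac1{2d}$. There $s\le4d/3$, so that $|\Lambda|<2d$ by Lemma 1 and $|T(z)-z|>\frac1{2d}$.

Follow the hyperbolic geodesic from $z$ to $T(z)$ until it leaves $B(z,\frac1{2d})$. This arc lies in the annulus $2-\frac1d\le|\zeta|\le2$. Its Euclidean length is at least $\frac1{2d}$ and its hyperbolic length is at most $2\log d$. Hence it contains a point $\zeta$ with $\lambda(\zeta)\le4d\log d$, and so $\beta(\zeta)\ge1/(8d\log d)$. Moreover,

$$\varrho(\zeta,T(\zeta))\le\varrho(\zeta,T(z))+\varrho(T(z),T(\zeta))\le\varrho(\zeta,T(z))+\varrho(z,\zeta)\le\log(k+1).$$

By (3), every point of the annulus is within $1/(dq)\le1/(16d\log d)$ of $\mathcal G_d$. We can thus choose $z_0\in\mathcal G_d$ with $|z_0-\zeta|\le\beta(\zeta)/2$. Then $z_0\in U$, and $\varrho(z_0,\zeta)\le\log3$ by (8). It follows that $\varrho(z_0,T(z_0))\le\log(k+1)+2\log3$. $\square$

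## 4. An a priori estimate of the number of steps

### 4.1. The case of simple zeros

We keep the hypotheses and the notation of Theorem 4, and put $z_n=T^n(z_0)$. By (7), $\log27\le\tau\le\log(9d^2)$.

Let $\gamma_0:[0,1]\to U$ be the hyperbolic geodesic from $z_0$ to $z_1$, traversed at constant speed, and let $\gamma_n=T^n\circ\gamma_0$. The path $\gamma_n$ joins $z_n$ to $z_{n+1}$, and $\gamma_n\to\xi$ uniformly. Its hyperbolic speed is at most $\tau$. Hence any two of its points are at hyperbolic distance at most $\tau$, and

$$|\gamma_n'(t)|\le2\tau\,\beta(\gamma_n(t)). \tag{13}$$

An iterate can jump out of a trapping disc, but a whole path cannot: *if $\gamma_n$ meets a trapping disc, so does $\gamma_{n+1}$.* Indeed, if $\gamma_n$ meets the boundary circle, this follows from the definition. Otherwise $\gamma_n$ lies inside the disc, and its end point belongs to $\gamma_{n+1}$. In particular, every $\gamma_n$ meets $\overline{B(0,2)}$.

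**Lemma 5.**

(i) *Every point $\zeta$ of every $\gamma_n$ satisfies $|\zeta-\xi_j|\le4e^{2\tau}$ for all $j$.*

(ii) *For $l\ge n$, we have $|z_l-\xi|\le4Ke^{2\tau}\operatorname{dist}(z_n,Z)$.*

**Proof.** (i) Take a zero $c\ne\xi$. Some point of $\gamma_n$ is within $3$ of $c$. By (9), $|\zeta-c|\le3e^{2\tau}$. Finally, $|c-\xi_j|\le2$.

(ii) Let $\delta=\operatorname{dist}(z_n,Z)=|z_n-c|$ with $c\in Z$, and let $x=\varrho(z_n,\xi)$. If $\delta>1/K$, the assertion follows from (i). If $x<1$, then $\varrho(z_n,z_l)\le2x$, and (8) and (10) give

$$|z_l-\xi|\le2\beta(z_n)(e^{4x}-1)\le2e^4x\,\beta(z_n)\le6e^4\delta,$$

which is enough.

There remains the case $x\ge1$ and $0<\delta\le1/K$. Lemma 3 provides a trapping disc $\overline{B(c,r)}$ that contains $z_n$ and has $r\le K\delta$. Every $\gamma_l$ with $l\ge n$ meets this disc, so that it also contains $\xi$. By (10), there is $b\in\partial U$ with $|z_n-b|\le3\delta$. The disc lies within $(K+4)\delta\le2K\delta$ of $b$. Thus $|\xi-b|\le2K\delta$, and $|z_l-b|\le2Ke^{2\tau}\delta$ by (9). $\square$

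By (ii), it suffices to estimate the time needed to come close to any zero. Fix $\delta\in(0,1]$, and let $N$ be the first index such that

$$\operatorname{dist}(z_N,Z)\le\delta\qquad\text{or}\qquad\varrho(z_N,\xi)\le\tau+1. \tag{14}$$

Let $n<N$, and let $\zeta$ be a point of $\gamma_n$. Then $\varrho(\zeta,\xi)>1$, so that $\beta(\zeta)\le3\operatorname{dist}(\zeta,Z)$ by (10). By (8),

$$\delta<\operatorname{dist}(\zeta,Z)+\beta(\zeta)(e^{2\tau}-1)\le3e^{2\tau}\operatorname{dist}(\zeta,Z).$$

Together with Lemma 5(i), this gives, for all $j$,

$$\beta(\zeta)\le3|\zeta-\xi_j|,\qquad\tfrac13e^{-2\tau}\delta\le|\zeta-\xi_j|\le4e^{2\tau}. \tag{15}$$

We put

$$L=\log\frac{48e^{4\tau}}\delta,\qquad\ell_n=\int_{\gamma_n}\sigma\,|dz|\quad(n<N).$$

**Lemma 6.** *We have $\sum_{n<N}\ell_n^2\le3200\,\tau^2dL$.*

**Proof.** Fix $t\in[0,1]$ and write $\zeta_n=\gamma_n(t)$, so that $\zeta_{n+1}=T(\zeta_n)$. By (11), the points $\zeta_0,\dots,\zeta_{N-1}$ are at mutual hyperbolic distances at least $\frac12$. By (8), the disc $Q_n=B(\zeta_n,\beta(\zeta_n)/10)$ lies within hyperbolic distance $\log\frac{11}9<\frac14$ of $\zeta_n$. These discs are therefore disjoint.

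Fix $j$. By (15), on $Q_n$ we have $\frac12|\zeta_n-\xi_j|\le|z-\xi_j|\le2|\zeta_n-\xi_j|$. Hence all the discs lie in the annulus

$$\tfrac16e^{-2\tau}\delta\le|z-\xi_j|\le8e^{2\tau},$$

over which the area integral of $|z-\xi_j|^{-2}$ equals $2\pi L$. The integral over $Q_n$ is at least $\pi\beta(\zeta_n)^2/(400|\zeta_n-\xi_j|^2)$. Summing over $n$ and then over $j$, we obtain

$$\sum_{n<N}\sigma(\zeta_n)^2\beta(\zeta_n)^2\le800\,dL.$$

By (13) and the Cauchy–Schwarz inequality,

$$\sum_{n<N}\ell_n^2\le4\tau^2\int_0^1\sum_{n<N}\sigma(\gamma_n(t))^2\beta(\gamma_n(t))^2\,dt\le3200\,\tau^2dL.\qquad\square$$

**Lemma 7.** *We have $N\le C\tau^2dL$.*

**Proof.** We may suppose that $N\ge2$. For $n<N$, let $m_n$ be the minimum of $\log|F|$ on $\gamma_n$. We claim that

$$m_{n+1}\le m_n-\tfrac13+\ell_n+\ell_{n+1},\qquad0\le n\le N-2. \tag{16}$$

Let the minimum $m_n$ be attained at $\gamma_n(t_0)$. This point belongs to $E$, since $\gamma_n$ meets $\overline{B(0,2)}$. The gradient of $\log|F|$ has modulus $|A|$, which is less than $\sigma$ at the points that are not regular. We distinguish two cases.

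Suppose first that $\gamma_n(t)$ is regular for some $t\in[t_0,1]$, and let $t_1$ be the least such $t$. Integrating from $t_0$ to $t_1$ gives $\log|F(\gamma_n(t_1))|\le m_n+\ell_n$. The point $\gamma_n(t_1)$ belongs to $E$: either $t_1=t_0$, or it is a limit of points that are not regular, and Lemma 2(i) applies. Its image lies on $\gamma_{n+1}$. Lemma 2(ii) then gives $m_{n+1}\le m_n+\ell_n-\frac13$.

Suppose now that there is no such $t$. Integrating from $t_0$ to $1$ gives

$$m_{n+1}\le\log|F(z_{n+1})|\le m_n+\ell_n.$$

As $z_{n+1}$ is not regular, Lemma 2(iii) gives $\ell_{n+1}>\frac13$. This proves (16).

By (15), $m_0-m_{N-1}\le dL$. Summing (16) and using Lemma 6, we find

$$\frac{N-1}3\le dL+2\sum_{n<N}\ell_n\le dL+2\sqrt{3200\,N\tau^2dL}.$$

Since $\tau\ge1$ and $dL\ge1$, this implies $N\le C\tau^2dL$. $\square$

### 4.2. Global convergence

None of the previous estimates involves the distances between the zeros. This allows us to include multiple zeros in the main result.

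**Theorem 8.** *There is an absolute constant $C$ with the following property. Let $F$ satisfy (C1)–(C2), and consider either Steffensen's method (2) or Newton's method (1). For each $j=1,\dots,d$, there is a starting point $z_0^{(j)}\in\mathcal G_d$ whose sequence is well defined and satisfies, for every $\varepsilon\in(0,1]$,*

$$|z_n^{(j)}-\xi_j|\le\varepsilon\qquad\text{for all }n\ge N_j(\varepsilon),$$

*where $N_j(\varepsilon)$ is an integer such that*

$$N_j(\varepsilon)\le C\,d\log^2d\,\Big(\log^2d+\log\frac1\varepsilon\Big). \tag{17}$$

*For Newton's method, condition (C2) can be omitted, and moreover*

$$\sum_{j=1}^dN_j(\varepsilon)\le C\,d^2\Big(\log^2d+\log\frac1\varepsilon\Big). \tag{18}$$

**Proof.** Suppose first that the zeros are simple. Apply Theorem 4 to $\xi=\xi_j$, and write $k_j$ for the degree $k$. Take $\delta=\varepsilon/(4Ke^{2\tau})$ in (14). Then $L\le C(\log^2d+\log(1/\varepsilon))$.

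Consider the second alternative of (14). The points $w_n=\varphi^{-1}(z_n)$ then satisfy $|w_N|\le\tanh\frac{\tau+1}2\le\exp(-e^{-\tau-1})$. By (7),

$$|w_{N+l}|\le\exp(-2^le^{-\tau-1}),$$

which is at most $\delta/32$ for some $l\le CL$. Since $U$ omits the other zeros, $\beta(\xi)\le2$. Hence (8) gives, for this $l$,

$$|z_{N+l}-\xi|\le\frac{8|w_{N+l}|}{(1-|w_{N+l}|)^2}\le\delta.$$

In both alternatives, Lemma 7 therefore provides an index $n\le C\tau^2dL$ with $\operatorname{dist}(z_n,Z)\le\delta$. By Lemma 5(ii), the error is at most $\varepsilon$ from this index on. We can thus take

$$N_j(\varepsilon)=\Big\lceil C\,d\,\log^2\big(9(k_j+1)\big)\Big(\log^2d+\log\frac1\varepsilon\Big)\Big\rceil, \tag{19}$$

and (17) follows from (7).

Newton's map has $2d-2$ critical points, counted with multiplicity, and the immediate basin of $\xi_j$ contains $k_j-1$ of them. Hence $\sum_jk_j\le3d$. As $\log^2(9(k+1))\le Ck$, formula (19) gives (18). Condition (C2) can be omitted because (1) does not change when $F$ is multiplied by a constant.

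Now let $F$ have multiple zeros. Move the zeros slightly within the closed unit disc, and multiply by factors tending to $1$. This gives polynomials $F_\nu\to F$ that satisfy (C1)–(C2) and have simple zeros $\xi_{j,\nu}\to\xi_j$. After passing to a subsequence, the starting points and the integers $k_j$ do not depend on $\nu$, and neither do the numbers (19).

Fix $j$. Let $z_{n,\nu}$ and $z_n$ be the sequences generated by $F_\nu$ and $F$ from the common starting point. Suppose that $z_{n,\nu}\to z_n\in\mathbb C$, as is the case for $n=0$.

If $z_n\notin Z$, then $\Lambda_\nu(z_{n,\nu})\to\Lambda(z_n)$. The numbers $1/\Lambda_\nu(z_{n,\nu})=z_{n,\nu}-z_{n+1,\nu}$ are bounded, by Lemma 5(i). Hence $\Lambda(z_n)\ne0$, the point $z_{n+1}$ is well defined, and $z_{n+1,\nu}\to z_{n+1}$.

If $z_n\in Z$, the distance from $z_{n,\nu}$ to the zeros of $F_\nu$ tends to $0$. Lemma 5(ii) then gives $z_n=\xi_j$, and the sequence stays at $\xi_j$.

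Thus every $z_n$ either equals $\xi_j$ or is the limit of $z_{n,\nu}$. The error bound therefore holds for $F$ with the same numbers (19). $\square$

For a simple zero, Theorem 8 tells us in advance when quadratic convergence has begun. The index $N_0$ below plays the role of the number of predictor steps in [1].

**Corollary 9.** *Under the conditions of Theorem 8, let $\xi_j$ be a simple zero at distance at least $\Delta\in(0,1]$ from the other zeros. If $N_0=N_j(\Delta/(8d))$, then*

$$|z^{(j)}_{N_0+l}-\xi_j|\le\frac\Delta{4d}\,2^{-2^l},\qquad l\ge0.$$

**Proof.** Let $u=z-\xi_j$ with $0<|u|\le\Delta/(8d)$. Then $z\in E$ and $\sum_{i\ne j}|a_i|\le\frac{16d}{15\Delta}$. From (4),

$$u\Lambda-1=u\sum_{i\ne j}a_i\ \ \text{ for (1)},\qquad u\Lambda-1=\frac{u+F}F\Big(\prod_{i\ne j}(1+Fa_i)-1\Big)\ \ \text{ for (2)}.$$

By Lemma 1, $|F|\le|u|/20$, and the last bracket has modulus at most $e^{1/20}|F|\sum_{i\ne j}|a_i|$. In both cases $|u\Lambda-1|\le2d|u|/\Delta\le\frac14$. Therefore

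$$|T(z)-\xi_j|=|u|\,\frac{|u\Lambda-1|}{|u\Lambda|}\le\frac{4d}\Delta|u|^2,$$

and the result follows by induction. $\square$

In particular, if all the zeros are at mutual distances at least $\Delta\in(0,1]$, the total number of Newton steps along the $d$ sequences is

$$O\big(d^2(\log^2d+\log(1/\Delta))+d\log\log(4/\varepsilon)\big).$$

For Steffensen's method, the first term is multiplied by $\log^2d$. Independent, uniformly distributed zeros satisfy this hypothesis with $\Delta=d^{-2}$, with probability at least $1-d^{-2}$. Thus the order of the random bound of [7] holds for Steffensen's method, and its first term improves by a factor $\log^2d$ for Newton's method.

### 4.3. Sharpness

**Theorem 10.**

(i) *Let $0<\varepsilon\le1/(2d)$, and let $F$ be a nonzero multiple of $z^d-(d\varepsilon)^d$ that satisfies (C2). From any $z_0$ with $\frac32\le|z_0|\le2$, both methods need at least $\frac d6\log\frac3{4d\varepsilon}$ steps to come within $\varepsilon$ of a zero.*

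(ii) *Let $d\ge4$ and $F(z)=40\cdot2^{-d}(z^d-1)$, so that $|F|\le43$ on $\overline{B(0,2)}$. From any $z_0$ with $2-\frac1d\le|z_0|\le2$, Steffensen's method needs at least $3^d/(160d)$ steps to come within $\frac14$ of a zero.*

**Proof.** (i) For $2d\varepsilon\le|z|\le2$, inequality (6) with $c=0$ gives $\operatorname{Re}(z\Lambda)\ge13d/24$. Hence

$$e^{-6/d}|z|\le\Big(1-\frac{24}{13d}\Big)|z|\le|T(z)|\le|z|.$$

The points within $\varepsilon$ of a zero have modulus less than $2d\varepsilon$, and the assertion follows.

(ii) On the annulus $2-\frac2d\le|z|\le2+\frac1d$, we have $\frac14\le2^{-d}|z^d-1|\le2$. Thus $10\le|F(z)|\le80$ and $|z+F(z)|\ge7$. It follows that

$$\Big|\frac{F(z+F(z))}{F(z)}-1\Big|\ge\frac{7^d-1}{2^{d+1}}-1\ge\frac{3^d}2,$$

so that $|T(z)-z|\le160\cdot3^{-d}$. The annulus is at distance at least $\frac12$ from the zeros, and the sequence must travel at least $1/d$ to leave it. $\square$

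Part (i) applies to each of the $d$ zeros. It shows that, for $\varepsilon\le1/(2d)$, the bounds (17) and (18) are optimal up to powers of $\log d$. If $\log(1/\varepsilon)\ge\log^2(4d)$, it gives $\sum_jN_j(\varepsilon)\ge\frac1{12}d^2\log(1/\varepsilon)$. In this range, the worst-case total for Newton's method from $\mathcal G_d$ is therefore exactly of order $d^2\log(1/\varepsilon)$.

Part (ii) shows that a scaling condition is necessary for Steffensen's method. The bound $1/(20d)$ in (C2) cannot be replaced by the constant $43$.

## 5. Application

Theorem 8 does not say which points of $\mathcal G_d$ succeed, and the other sequences may diverge. This information is not needed to compute all the zeros.

Let $P$ be any polynomial satisfying (C1), of which we know the degree and can compute values. For $|z|\le2$, we have $|z-\xi_j|\le3\le|4-\xi_j|$, and so $|P(z)|\le|P(4)|$. Hence

$$F=\frac P{20d\,P(4)}$$

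satisfies (C1)–(C2). Given $\varepsilon\in(0,1]$, put $\varepsilon'=\varepsilon/(4d)$, and let $n$ be the right-hand side of (17) for $\varepsilon'$, rounded up. We proceed as follows:

1. From every point of $\mathcal G_d$, take $n+1$ steps of Steffensen's method for $F$, discarding any sequence that becomes undefined.
2. Keep the points $z_n$ such that $|z_n|\le2$ and $|z_{n+1}-z_n|\le2\varepsilon'$.

**Theorem 11.** *If $P$ satisfies (C1), every zero of $P$ is within $\varepsilon$ of a point that is kept, and every point that is kept is within $\varepsilon$ of a zero. The procedure uses no derivative and*

$$O\big(d^2\log^4d\,(\log^2d+\log(1/\varepsilon))\big)$$

*evaluations of $P$.*

**Proof.** For the sequence that Theorem 8 assigns to $\xi_j$, both $z_n$ and $z_{n+1}$ are within $\varepsilon'$ of $\xi_j$. Hence $z_n$ is kept. Conversely, if $z_n\notin Z$ is kept, Lemma 1 gives

$$\frac1{2\varepsilon'}\le|\Lambda(z_n)|\le\frac{17}{16}\,\frac d{\operatorname{dist}(z_n,Z)},$$

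so that $\operatorname{dist}(z_n,Z)<\varepsilon$. Finally, $\mathcal G_d$ has $13dq(q+1)=O(d\log^2d)$ points, and each step uses two evaluations. $\square$

For the equation $z^3-1=0$ considered in [1], the polynomial $F(z)=(z^3-1)/540$ satisfies (C1)–(C2). After this change of scale, Steffensen's method reaches each of the three solutions from $\mathcal G_3$, as Newton's method does, without a predictor.
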